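# A SHORT PROOF OF THE GENERALIZATION BOUND FOR DISTRIBUTIONALLY ROBUST AUGMENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally Robust Augmentation (DRA) trains a classifier on long-tailed data against class-dependent perturbations. Its main theorem bounds the balanced test risk by the robust training objective plus a term determined by the class sizes. The original argument rests on strong duality and on the Fournier–Guillin concentration theorem. We give a short, self-contained proof that uses neither. The main step joins each input to a random point by a line segment and computes one variance. This replaces both the nested partitions and the decomposition of $\mathbb R^m$ into shells used in earlier proofs. The theorem is false as printed, because it assumes a polynomial moment where an exponential moment is needed. We determine exactly when the printed inequality can hold, and prove it in all of those cases.

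## 1 INTRODUCTION

In long-tailed recognition some classes have very few training instances, and their empirical distributions can be far from the true ones. Anonymous (n.d.), which we call the DRA paper, responds by training against perturbations whose price depends on the class. Its main guarantee is the generalization bound announced in its abstract and stated as its Theorem 7. That theorem is our subject.

The derivation in the DRA paper is brief because it calls on two substantial results. One is a strong duality formula, its Theorem 4, which is easy to avoid. The other is the concentration of an empirical measure in Wasserstein distance (Fournier & Guillin, 2015), which carries the difficulty. To our knowledge, existing proofs of the sharp rate for general unbounded distributions first treat a bounded region, then cut $\mathbb R^m$ into shells, rescale each shell, and recombine the estimates.

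We work on all of $\mathbb R^m$ at once. Up to a constant and a small error, the value $f(x)$ of a Lipschitz function is an inner product $\langle\Phi(x),\nabla f\rangle$ in one Hilbert space. Controlling all Lipschitz functions then amounts to controlling the single sample mean of $\Phi$. Our contributions are the following.

- We prove the bound in full from calculus, Cauchy–Schwarz, the variance of a sample mean and the exponential Markov inequality. The entire proof is Appendices A.1–A.3.
- We cover both readings of the theorem: for a fixed model, with constants independent of the dimension and of the number of classes, and for all models simultaneously.
- We show that the printed hypothesis must be corrected, and that our correction is the weakest possible.

## 2 RELATED WORK

### 2.1 Empirical measures in Wasserstein distance

**Partitions and shells.** Multiscale partitions go back to Dudley (1969). Building on Dereich et al. (2013), Fournier & Guillin (2015) prove concentration through a dyadic coupling, Poissonization, depoissonization and a sum over shells. Dedecker et al. (2026) use nested partitions and a sharp Rosenthal inequality. They and Junné (2026) reach unbounded supports through the shell decomposition of Boissard & Le Gouic (2014).

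**Mean first, then fluctuations.** The simplest complete route we know is that of Lei (2020). It bounds the mean by a nested-partition transport lemma, a shell lemma and a double series over scales and shells. It then applies a martingale inequality, also found in Dedecker & Fan (2015). We keep this two-step plan, and our Lemma 4 is the standard martingale step. The simplification is Lemma 3, which replaces the whole first step.

**Smoothing.** Horowitz & Karandikar (1994) smooth at one scale on $\mathbb R^m$ and obtain a suboptimal exponent. On compact spaces, sharp rates follow from smoothing and a second moment in a negative Sobolev norm (Ambrosio et al., 2019; Bobkov & Ledoux, 2021). The Fourier proof of Bobkov and Ledoux is the closest to ours, and we borrow the idea of pairing $\nabla f$ with a random element of $L^2$. Their proof is for distributions on a cube. Ledoux & Zhu (2019) treat Gaussian samples with the Ornstein–Uhlenbeck semigroup, which resembles our interpolation. Averaging the fundamental theorem of calculus over segments is the classical device behind Sobolev's integral representation (Gilbarg & Trudinger, 2001, Lemma 7.16). What we add is the observation that, with an exponentially weighted endpoint, this device gives the sharp rate for unbounded distributions directly.

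### 2.2 Distributionally robust optimization

Mohajerin Esfahani & Kuhn (2018, Theorems 3.4 and 3.5) derive the one-class guarantee from the Fournier–Guillin theorem. They assume $\mathbb E\exp(|X|^\alpha)<\infty$ with $\alpha>1$ and $m\ne2$, and their small-radius exponent is $1/\max\{m,2\}$. Lemma 3 of the DRA paper quotes the same concentration result without the exponential and without the provisions for low dimension. The penalized objective is that of Sinha et al. (2017), and the envelope inequality in Appendix A.3 is the familiar easy half of their duality. Dimension-free guarantees that avoid confidence balls are developed by Gao (2023).

## 3 THE GENERALIZATION BOUND IN LONG-TAILED RECOGNITION

### 3.1 Problem setup

Inputs lie in a Borel set $\mathcal X\subseteq\mathbb R^m$ with Euclidean norm $|\cdot|$, and labels lie in $[L]=\{1,\dots,L\}$. Class $j$ has distribution $P_j$, and $\hat P_j$ is the empirical distribution of $N_j\ge1$ independent draws from it. We write $Pf=\int f\,dP$. The loss $l_\theta(x,j)$ is real-valued and continuous in $x$.

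Fix multipliers $\lambda_j\ge0$. The transport cost in DRA forbids label changes, so the robust loss is

$$g_{\theta,j}(x)=\sup_{z\in\mathcal X}\{l_\theta(z,j)-\lambda_j|z-x|\},\qquad x\in\mathbb R^m. \tag{1}$$

The balanced risk and the DRA objective are

$$R(\theta)=\frac1L\sum_{j}P_j\,l_\theta(\cdot,j),\qquad F(\theta)=\frac1L\sum_{j}\hat P_j\,g_{\theta,j}.$$

Given $\alpha>0$, let $\psi(v)=\max\{v^{1/m},v^{1/\alpha}\}$. Theorem 7 of the DRA paper asserts that, with probability at least $1-\eta$,

$$R(\theta)\le F(\theta)+\frac1L\sum_{j}\lambda_j\,\psi\!\left(\frac{\log(c_1/\eta)}{c_2N_j}\right). \tag{2}$$

Its printed hypothesis is a finite bound $A$ on the moments $P_j|x|^\alpha$, and $c_1,c_2$ are to depend only on $A$ and $\alpha$.

### 3.2 Identifying the hypotheses that the bound requires

Put

$$d=\max\{m,\alpha\},\qquad \beta=\max\{1,\min\{m,\alpha\}\}.$$

**Proposition 1 (Necessary conditions).** *Let $L=1$ and $\lambda_1=1$, and let $P=P_1$ not be a point mass. Suppose there are $c_1,c_2>0$, possibly depending on $P$, such that (2) holds with probability at least $1-\eta$ for every sample size, every $0<\eta<\min\{1,c_1\}$ and every fixed bounded nonnegative 1-Lipschitz loss. Then $d\ge2$, and $P\exp(\gamma|x|^\beta)<\infty$ for some $\gamma>0$.*

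The proof is in Appendix A.4. A distribution with log-normal $|X|$ has every polynomial moment and no exponential moment. It therefore refutes the printed statement for all $m$ and $\alpha$.

We will assume only the two conditions of Proposition 1. We normalize $\gamma=1$, since rescaling the inputs and the multipliers changes the last term of (2) by a constant factor that can be absorbed into $c_2$.

## 4 BOUNDING THE BALANCED RISK BY AVERAGING OVER SEGMENTS

### 4.1 Stating the bound

**Theorem 2 (Generalization bound).** *Let $\alpha>0$ and $d\ge2$, and suppose that $P_j\exp(|x|^\beta)\le A$ for all $j$. Fix $\eta\in(0,1)$ and multipliers $\lambda_j\ge0$.*

*(a) For each fixed $\theta$, inequality (2) holds with probability at least $1-\eta$, where $c_1=e$ and $c_2$ depends only on $A,\alpha$.*

*(b) Unless $m=d=2$, inequality (2) holds for all $\theta$ simultaneously with probability at least $1-\eta$, where $c_1=e$ and $c_2$ depends only on $A,\alpha,m$.*

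*(c) With $c_1=eL$, statement (b) holds for all multipliers simultaneously as well.*

**Remark 1.**

1. Part (a) is the printed conclusion, including the dependence of its constants. Parts (b) and (c) apply to a trained model, which is the purpose of the confidence-ball argument in the DRA paper. For $m\ge3$ the conditions on $d$ are automatic.
2. The usual hypothesis $P_j\exp(|x|^\alpha)\le A$ with $\alpha\ge1$ implies ours with $eA$ in place of $A$, because $|x|^\beta\le1+|x|^\alpha$.
3. In (b), neither the exception $m=d=2$ nor the dependence on $m$ can be removed. See Appendix A.5.

### 4.2 Reducing the bound to one variance

The function $g_{\theta,j}$ is $\lambda_j$-Lipschitz and lies above the loss. Hence $R-F$ is at most a weighted sum of sampling errors of 1-Lipschitz functions. A standard exponential moment estimate (Lemma 4) reduces these errors to their means. For a fixed model the means are zero, which already gives (a).

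For (b) and (c) we need the mean of the largest sampling error (Lemma 3). We integrate $\nabla f$ along the segment from $x$ to a random point $Z$. The initial fraction $\delta$ of the segment contributes $O(\delta)$. At a later time $s$, the moving point has density at most of order $s^{-m}$ relative to that of $Z$, so its contribution to the sample mean has standard deviation $O(s^{-m/2}N^{-1/2})$. For $m\ge3$, integrating over $s$ and choosing $\delta=N^{-1/m}$ gives the rate $N^{-1/m}$. Appendix A gives the complete argument.

## 5 CONCLUSION

Once its hypothesis is corrected, the DRA bound follows from a Lipschitz envelope, one variance and one exponential moment. No coupling, partition, covering number, Fourier expansion or reduction to bounded support is needed. Partition methods remain more general: they handle other transport exponents and heavier tails, and give mean bounds with better dependence on $m$ (Lei, 2020). The theorem considered here requires none of that generality.

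## REFERENCES

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

Anonymous. Beyond re-balancing: Distributionally robust augmentation against class-conditional distribution shift in long-tailed recognition. Manuscript under double-blind review, n.d.

S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021. arXiv:1909.06193.

E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Annales de l'IHP Probabilités et Statistiques*, 50(2):539–563, 2014.

J. Dedecker and X. Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. *Stochastic Processes and their Applications*, 125, 2015.

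J. Dedecker, A. Fischer, and B. Michel. Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133, 2026.

S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Annales de l'IHP Probabilités et Statistiques*, 49, 2013.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 71, 2023.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

J. Horowitz and R. L. Karandikar. Mean rates of convergence of empirical measures in the Wasserstein metric. *Journal of Computational and Applied Mathematics*, 55, 1994.

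J. Junné. Quantitative $p$-Wasserstein bounds for empirical measures on manifolds: Expectation and concentration. arXiv:2611.33034, 2026.

M. Ledoux and J.-X. Zhu. On optimal matching of Gaussian samples III. arXiv:1911.07579, 2019.

J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli*, 26(1):767–798, 2020.

P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, 171, 2018. arXiv:1505.05116.

A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

## A PROOFS AND FURTHER ANALYSIS

In both lemmas, $\hat P$ is the empirical distribution of independent draws $X_1,\dots,X_N$ from a distribution $P$ on $\mathbb R^m$ satisfying $P\exp(|x|^\beta)\le A$, with $\beta\ge1$. Put $B=eA$. Since $y\le1+y^\beta$ for $y\ge0$, we have $Pe^{|x|}\le B$.

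**Lemma 3 (Mean).** *Let $W=\sup_f(P-\hat P)f$, the supremum being over all 1-Lipschitz $f:\mathbb R^m\to\mathbb R$. Let $q\ge\max\{m,2\}$, and exclude the case $q=m=2$. Then $\mathbb EW\le CN^{-1/q}$, where $C$ depends only on $A,m,q$.*

**Lemma 4 (Exponential moment).** *Let $q\ge2$, and set $\varepsilon(u)=u^{1/q}$ for $0<u\le1$ and $\varepsilon(u)=u^{1/\beta}$ for $u\ge1$. Let $D=\sup_{f\in\mathcal F}(P-\hat P)f$ for a fixed nonempty family $\mathcal F$ of 1-Lipschitz functions. If $\mathbb ED\le CN^{-1/q}$ with $C\ge0$, then for all $t\ge1$,*

$$\mathbb E\exp\!\left(\frac{tD}{\varepsilon(t/N)}\right)\le e^{(C+B^2)t}.$$

### A.1 Proof of Lemma 3

By mollification, it suffices to consider smooth $f$ with $|\nabla f|\le1$. Let $Z$ have probability density $\rho(z)\propto e^{-|z|/2}$ on $\mathbb R^m$. Let $H=L^2(\rho;\mathbb R^m)$, so that $\|\nabla f\|_H\le1$. The variable $|Z|$ has a gamma distribution with $\mathbb E|Z|^2=4m(m+1)\le9m^2$. Thus

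$$(\mathbb E|x-Z|^2)^{1/2}\le|x|+3m\le4m\,e^{|x|/4}. \tag{3}$$

Put $\delta=N^{-1/q}$ and $I=\int_\delta^1s^{-m/2}\,ds$. For fixed $x$, let $Y_s=(1-s)x+sZ$, and define

$$T_xv=\int_\delta^1\mathbb E\big[v(Y_s)\cdot(x-Z)\big]\,ds,\qquad v\in H.$$

The fundamental theorem of calculus gives $T_x\nabla f=\mathbb Ef(Y_\delta)-\mathbb Ef(Z)$. Since $|x-Y_\delta|=\delta|x-Z|$, it follows that

$$|f(x)-\mathbb Ef(Z)-T_x\nabla f|\le4m\delta\,e^{|x|/4}. \tag{4}$$

At the point $y=(1-s)x+sz$, the density of $Y_s$ equals $s^{-m}\rho(z)$. This is at most $s^{-m}e^{|x|/2}\rho(y)$, because $|y|\le|x|+|z|$. Hence $\mathbb E|v(Y_s)|^2\le s^{-m}e^{|x|/2}\|v\|_H^2$. By Cauchy–Schwarz and (3),

$$|T_xv|\le4mI\,e^{|x|/2}\|v\|_H .$$

So $T_xv=\langle\Phi(x),v\rangle_H$ for some $\Phi(x)\in H$ of norm at most $4mIe^{|x|/2}$. The map $\Phi$ is measurable, since $H$ is separable and each $x\mapsto T_xv$ is measurable.

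The measure $P-\hat P$ annihilates constants, so (4) gives

$$W\le\|(P-\hat P)\Phi\|_H+4m\delta\,(P+\hat P)e^{|x|/4}.$$

The vectors $\Phi(X_i)-P\Phi$ are independent and centered. Therefore

$$\mathbb E\|(P-\hat P)\Phi\|_H^2\le\frac{P\|\Phi\|_H^2}{N}\le\frac{(4mI)^2B}{N},
\qquad\text{and so}\qquad
\mathbb EW\le4m\sqrt B\left(\frac I{\sqrt N}+2\delta\right).$$

If $q>2$, then $I\le\int_\delta^\infty s^{-q/2}\,ds=2\delta\sqrt N/(q-2)$. If $q=2$, then $m=1$ and $I\le2=2\delta\sqrt N$. In both cases $\mathbb EW\le C\delta$. ∎

### A.2 Proof of Lemma 4

Put $u=t/N$ and $s=u/\varepsilon(u)$, so that the exponent in the lemma is $sND$. The variable $ND$ is 1-Lipschitz in each $X_i$. Hence $\mathbb E[ND\mid X_1,\dots,X_i]$ is 1-Lipschitz in $X_i$. Integrating out $X_N,\dots,X_1$ in turn gives

$$\mathbb Ee^{sND}\le e^{sN\,\mathbb ED}M^N,\qquad M=\sup_{h\ \text{1-Lipschitz}}Pe^{s(h-Ph)}.$$

Since $\varepsilon(u)\ge\varepsilon(1/N)=N^{-1/q}$, we have $sN\,\mathbb ED\le Ct$. It remains to show that $M\le e^{B^2u}$. From $|h(x)-Ph|\le|x|+P|x|$ and Jensen's inequality,

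$$Pe^{a|h-Ph|}\le\big(Pe^{a|x|}\big)^2\qquad(a\ge0). \tag{5}$$

If $u\le1$, then $s^2=u^{2-2/q}\le u\le1$. The power series gives $e^{sy}\le1+sy+s^2e^{|y|}$, so (5) with $a=1$ yields $M\le1+B^2u\le e^{B^2u}$.

If $u\ge1$, apply $y\le1+y^\beta$ to $y=|x|/u^{1/\beta}$ to get $s|x|\le u+|x|^\beta$. Then (5) with $a=s$ yields $M\le(e^uA)^2\le B^{2u}\le e^{B^2u}$. ∎

### A.3 Proof of Theorem 2

By (1), $g_{\theta,j}$ is a supremum of $\lambda_j$-Lipschitz functions. So it is either identically $+\infty$, in which case (2) is trivial, or it equals a constant plus $\lambda_jf_j$ with $f_j$ 1-Lipschitz. Taking $z=x$ shows that $g_{\theta,j}\ge l_\theta(\cdot,j)$ on $\mathcal X$. Hence

$$R(\theta)-F(\theta)\le\frac1L\sum_j\lambda_j(P_j-\hat P_j)f_j\le\frac1L\sum_j\lambda_jD_j, \tag{6}$$

where $D_j=\sup_{f\in\mathcal F_j}(P_j-\hat P_j)f$ and $\mathcal F_j$ is chosen as follows.

- For (a), take $\mathcal F_j=\{f_j\}$. Then $\mathbb ED_j=0$, so Lemma 4 applies with $q=2$ and $C=0$.
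- For (b) and (c), take all 1-Lipschitz functions. Then $D_j$ depends on neither $\theta$ nor the multipliers, and Lemma 4 applies with $q=d$ and the constant $C$ of Lemma 3.

Let $t=\log(e/\eta)$, $\varepsilon_j=\varepsilon(t/N_j)$, $S=\sum_j\lambda_j\varepsilon_j$ and $K=C+B^2+1$. If $S=0$, all multipliers vanish and (6) proves (2). Otherwise, convexity and Lemma 4 give

$$\mathbb E\exp\Big(\frac tS\sum_j\lambda_jD_j\Big)\le\sum_j\frac{\lambda_j\varepsilon_j}{S}\,\mathbb Ee^{tD_j/\varepsilon_j}\le e^{(K-1)t}.$$

By Markov's inequality, with probability at least $1-e^{-t}\ge1-\eta$,

$$\sum_j\lambda_jD_j\le\sum_j\lambda_j\,K\varepsilon(t/N_j). \tag{7}$$

For (c), take $t=\log(eL/\eta)$ instead and apply Markov's inequality to each class. With probability at least $1-Le^{-t}\ge1-\eta$, all classes satisfy $D_j\le K\varepsilon(t/N_j)$. This gives (7) for all multipliers at once.

Finally, let $p=\max\{q,\alpha\}$ and $c_2=K^{-p}$. Since $p\ge\max\{q,\beta\}$, the ratio $\varepsilon(u)/u^{1/p}$ is nondecreasing. Since $q\le d$ and $\beta\ge\min\{m,\alpha\}$, we have $\varepsilon\le\psi$. Thus

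$$K\varepsilon(u)\le\varepsilon(u/c_2)\le\psi(u/c_2),$$

and (6) and (7) give (2). In case (a), $c_2=(e^2A^2+1)^{-\max\{2,\alpha\}}$, which depends only on $A$ and $\alpha$. ∎

The remaining two subsections justify the form of the statement and are not used in its proof.

### A.4 Proof of Proposition 1

For a 1-Lipschitz loss $l$ and multiplier 1, the envelope (1) equals $l$ on $\mathcal X$. The assumption therefore says that, for every such loss that is bounded and nonnegative,

$$\Pr\{(P-\hat P)l>\psi(v)\}\le c_1e^{-c_2Nv}\qquad(N\ge1,\ v>0). \tag{8}$$

Since $P$ is not a point mass, some such $l$ has positive variance. Take $v=w/N$, where $w>0$ satisfies $c_1e^{-c_2w}<1/2$. If $d<2$, then $\psi(w/N)=o(N^{-1/2})$, and the left side of (8) tends to $1/2$ by the central limit theorem. This contradiction shows that $d\ge2$.

Next let $h_k(x)=\min\{|x|,k\}$, and let $a$ be a median of $|X_1|$. By (8) with $N=1$ and $v=w$, the event $\{Ph_k-h_k(X_1)\le\psi(w)\}$ has probability greater than $1/2$. It therefore meets $\{|X_1|\le a\}$, so $Ph_k\le b:=a+\psi(w)$ for every $k$.

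Now apply (8) to $l=k-h_k$ with $k>N(b+\psi(v))$. Since $(P-\hat P)l\ge h_k(X_1)/N-b$, we obtain

$$\Pr\{|X_1|>N(b+\psi(v))\}\le c_1e^{-c_2Nv}.$$

Fixing $v=1$ and varying $N$ shows that $P\exp(\gamma|x|)<\infty$ for some $\gamma>0$. Fixing $N=1$ and varying $v\ge1$ shows that $P\exp(\gamma|x|^{\min\{m,\alpha\}})<\infty$ for some $\gamma>0$. One of these two exponents is $\beta$. ∎

### A.5 Sharpness of the simultaneous bound

Take $L=1$ and $\lambda_1=1$ in both examples.

**The case $m=d=2$.** Let $P$ be uniform on a square, and let the losses range over all 1-Lipschitz functions. Then $\sup_\theta(R-F)=W$, which is the 1-Wasserstein distance between $P$ and $\hat P$. By Ajtai et al. (1984), as recalled in Fournier & Guillin (2015, Section 1.2), this distance is at least a constant times $\sqrt{\log N/N}$ with probability tending to one. The last term of (2) is $O(N^{-1/2})$ for fixed $\eta$, so the simultaneous bound fails.

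**Dependence on $m$.** Let $P$ be uniform on the sphere of radius 2, with $\alpha=1$ and $A=e^2$. For $\theta=(\theta_1,\dots,\theta_N)$, let $l_\theta(x)=\min_i|x-\theta_i|$. When $\theta$ is the training sample, $F(\theta)=0$. A fresh draw $X$ satisfies $\mathbb E\langle X,\theta_i\rangle^2=16/m$. So for fixed $N$, we have $R(\theta)\to2\sqrt2$ as $m\to\infty$, uniformly in the sample. If $c_1,c_2$ did not depend on $m$, one fixed $N$ would make the last term of (2) at most 1 in every dimension, a contradiction.
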